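# Consistent and Acyclic Updating Outperforms Bayes in Misspecified Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conservative updating can predict better than Bayesian updating when the model is wrong. We show that this is a general property of non-Bayesian learning. In a broad class of rules with vanishing updating weights, every non-Bayesian rule that learns correct models and never discards models in a cycle predicts at least as well as Bayes' rule in all environments, and strictly better in some. We characterize these rules, and show that conservative updating is the best of them. With a constant weight, in contrast, conservative updating can polarize agents who see the same data.

## 1 Introduction

A Bayesian whose model is wrong settles on the hypothesis closest to the truth (Berk, 1966). Bervoets, Faure and Renou (2025), henceforth BFR, show that a *conservative* Bayesian can do better. Their agent averages her prior with its Bayesian posterior, with a weight on the posterior that vanishes over time. Her prediction converges to the best *mixture* of her hypotheses. BFR also observe that a geometric average of prior and posterior gains nothing over Bayes' rule, although it underreacts too. It is therefore unclear which departures from Bayes' rule help, and whether the success of conservatism is an accident of one formula.

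We study this question without assuming a functional form. The agent may respond to evidence in any smooth way, provided that only likelihood ratios matter to her, and that renaming a hypothesis or listing it twice changes nothing. As in BFR, she reacts less and less as observations accumulate.

We ask her rule to keep two properties of Bayes' rule. The first is *consistency*: if one of her hypotheses is true, she learns to predict correctly. The second is *acyclicity*. Say that a model $A$ can drive out a model $B$ if an agent who entertains both may end up discarding $B$. Acyclicity requires that, for a given truth, this relation have no cycles. It is the strong axiom of revealed preference, applied to models. Neither property says anything about the accuracy of predictions under misspecification.

Our main result is that the two properties nevertheless determine the form of the rule and rank it against Bayes' rule. By Theorem 1, a non-Bayesian rule has them if and only if it moves beliefs along the gradient of a concave score lying between

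$$\text{the average log-likelihood}\qquad\text{and}\qquad\text{the log of the average likelihood}.$$

The lower bound is the score of Bayes' rule, and the upper bound is that of conservative updating. Theorem 2 draws the consequence: **among these rules, Bayes' rule is the worst long-run predictor, and conservative updating is the best.**

The reason is as follows. Acyclicity forces the agent to behave as if she maximized a concave measure of fit. Because only likelihood ratios matter, this measure evaluates a single hypothesis by its log-likelihood. Consistency prevents it from rating a mixture above a single hypothesis that makes the same predictions. The agent may thus underrate mixtures, but she never overrates them. Whenever she prefers a mixture to the Bayesian's hypothesis, the mixture really is better.

The mathematical difficulty is to pass from a statement about long-run outcomes to a restriction on each single revision. We construct environments in which any prescribed distributions of likelihoods arise within stable groups of hypotheses. A cycle in the one-step responses then becomes a cycle of models that drive one another out.

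Two further results complete the picture. Suppose first that the agent pools her prior and its Bayesian posterior hypothesis by hypothesis. It is then enough to exclude cycles of length two, which we call *polarization*. The only consistent pools that never polarize are, to first order, combinations of the two rules considered by BFR (Theorem 3). Second, the vanishing weights matter. For every constant weight in $(0,1)$, conservative updating polarizes in some model with six hypotheses (Theorem 4).

For an illustration, let a coin land heads with probability $2/3$, while the agent believes that the probability is either $1/4$ or $3/4$. A Bayesian ends up predicting $3/4$. The rules of Theorem 3 are indexed by the share $\alpha$ of arithmetic pooling. Their limit prediction equals $3/4$ up to $\alpha\approx0.62$, and then declines to the correct value $2/3$ at $\alpha=1$.

Besides BFR, the closest papers are Epstein, Noor and Sandroni (2010), Martin and Tokdar (2009), and Orseau, Lattimore and Legg (2017). Each analyzes the conservative rule itself, whereas we derive the rule from its long-run behavior. Section 5 gives details.

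## 2 The Problem

Observations $x_1,x_2,\dots$ are drawn independently from a distribution $p^*$ on a finite set $X$. A *model* is a finite family $\mathcal P=(p_\theta)_{\theta\in\Theta}$ of distributions on $X$, called hypotheses. The truth, the hypotheses and the prior $q_0\in\Delta(\Theta)$ all have full support.

A belief $q$ yields the prediction $m_q:=\sum_\theta q_\theta p_\theta$. We measure the accuracy of a prediction $p$ by

$$V(p):=\sum_x p^*(x)\log p(x).$$

The long-run average log score of a Bayesian is $\max_\theta V(p_\theta)$.

**Updating rules.** For every finite $\Theta$, a rule maps a belief $q$, a likelihood vector $\ell\in(0,\infty)^\Theta$ and a weight $\gamma\in(0,1]$ to a new belief $R_\gamma(q,\ell)$. The belief does not move if $\ell$ is constant. With $\ell(x):=(p_\theta(x))_\theta$, beliefs follow $q_{n+1}=R_{\gamma_{n+1}}(q_n,\ell(x_{n+1}))$. Except in Theorem 4, the weights are a fixed deterministic sequence with

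$$\sum_n\gamma_n=\infty,\qquad\sum_n\gamma_n^2<\infty.\tag{1}$$

We assume that the rule has a first-order expansion

$$R_\gamma(q,\ell)_\theta=q_\theta\exp\{\gamma F_\theta(q,\ell)+O(\gamma^2)\},\tag{2}$$

where, for given $\Theta$ and $\ell$, the remainder is uniform in $q$ and $\gamma$. We call $F$ the *response*. Since beliefs sum to one, $q\cdot F(q,\ell)=0$. Three assumptions are maintained throughout.

- **(A1) Smoothness.** $F$ is continuous in $(q,\ell)$, and continuously differentiable in $q$ on the closed simplex.
- **(A2) Likelihood ratios.** $F(q,t\ell)=F(q,\ell)$ for all $t>0$.
- **(A3) Invariance to description.** For every map $\pi:\Theta'\to\Theta$, we have $F_{\theta'}(q',\ell\circ\pi)=F_{\pi(\theta')}(\pi q',\ell)$, where $\pi q'$ is the image of $q'$ under $\pi$.

Assumption (A3) says that renaming hypotheses, duplicating them, or adding hypotheses of probability zero has no effect.

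Write $L_\theta:=\ell_\theta/(q\cdot\ell)$, so that the Bayesian posterior of $\theta$ is $q_\theta L_\theta$. The two rules studied by BFR are

$$R_\gamma(q,\ell)_\theta=(1-\gamma)q_\theta+\gamma q_\theta L_\theta,\qquad F_\theta=L_\theta-1,\tag{C-Bay}$$

which goes back to Edwards (1968), and the generalized Bayes rule

$$R_\gamma(q,\ell)_\theta\propto q_\theta\ell_\theta^\gamma,\qquad F_\theta=\log\ell_\theta-q\cdot\log\ell.\tag{G-Bay}$$

The class also contains rules that discount or exaggerate extreme evidence, that treat good and bad news differently, or whose inertia depends on the size of the Bayesian revision.

A rule is *Bayesian on pairs* if there is a constant $c$ such that $F_1-F_2=c\log(\ell_1/\ell_2)$ in all problems with two hypotheses. We call every other rule **non-Bayesian**. Thus (G-Bay) counts as Bayesian, and a non-Bayesian rule is one whose bias shows in some two-hypothesis experiment.

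**Two requirements.**

**Definition 1.** A rule is *consistent* if $m_{q_n}\to p^*$ almost surely, from every prior, whenever $p^*\in\mathcal P$.

Fix $X$ and $p^*$. For two models $A$ and $B$, write $A\succ B$ if, in the model formed by their disjoint union, $q_n(B)\to0$ with positive probability from some prior.

**Definition 2.** A rule is *acyclic* if there are no truth and no models with $A_1\succ A_2\succ\dots\succ A_k\succ A_1$, $k\ge2$. It *polarizes* if such a cycle exists with $k=2$.

Bayes' rule is consistent. It is also acyclic. Indeed, a Bayesian discards $B$ exactly when the ratio of the best likelihood in $B$ to the best likelihood in $A$ tends to zero. By the Hewitt–Savage law, this event has probability zero or one. Around a cycle the ratios multiply to one, so they cannot all vanish.

## 3 Acyclicity and Learning

Let $\mathcal M$ be the set of finitely supported distributions on $(0,\infty)$. A belief and an observation determine a *distribution of likelihoods*

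$$\nu(q,\ell):=\sum_\theta q_\theta\delta_{\ell_\theta}\in\mathcal M.$$

Applying (A3) to the map $\theta\mapsto\ell_\theta$ and to inclusions shows that there is a single function $\Phi$ such that $F_\theta(q,\ell)=\Phi(\ell_\theta;\nu(q,\ell))$. Define

$$\Gamma(\nu'\mid\nu):=\sum_s\nu'(s)\,\Phi(s;\nu).$$

This is the growth rate of a negligible group of hypotheses whose likelihoods are distributed as $\nu'$, when the agent's belief generates $\nu$. It is affine in $\nu'$, and $\Gamma(\nu\mid\nu)=0$. We write $t\odot\nu$ for the law of $ts$ when $s$ has law $\nu$.

**Definition 3.** A *score* is a concave function $\Psi:\mathcal M\to\mathbb R$ such that $\Psi(t\odot\nu)=\Psi(\nu)+\log t$ and

$$\mathbb E_\nu[\log s]\le\Psi(\nu)\le\log\mathbb E_\nu[s].\tag{3}$$

A rule *ascends* $\Psi$ if there is $c>0$ such that, for all $\nu,\nu'$,

$$\Gamma(\nu'\mid\nu)=c\,\frac{d}{dt}\Big|_{t=0^+}\Psi\big((1-t)\nu+t\nu'\big).\tag{4}$$

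Taking $\nu'=\delta_s$ shows that (4) determines the response.

**Theorem 1.** *A non-Bayesian rule is consistent and acyclic if and only if it ascends a score.*

The rule (G-Bay) ascends the lower bound in (3), and (C-Bay) ascends the upper bound. There are many scores in between. For instance, an agent who averages her prior with the distorted posterior proportional to $q_\theta\ell_\theta^r$, $0<r<1$, ascends $r^{-1}\log\mathbb E_\nu[s^r]$. Convex combinations of scores are scores.

Given a score, a model and a truth, let

$$W(q):=\sum_xp^*(x)\,\Psi\big(\nu(q,\ell(x))\big).$$

**Theorem 2.** *Suppose that a rule ascends a score, as every consistent and acyclic non-Bayesian rule does.*

*(i) For every model, truth and prior, $q_n$ converges almost surely to a maximizer $q_\infty$ of $W$, and*

$$\max_\theta V(p_\theta)\;\le\;V(m_{q_\infty})\;\le\;\max_{p\in\operatorname{co}\mathcal P}V(p).\tag{5}$$

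*(ii) If the rule is non-Bayesian, the first inequality is strict in some model, for a non-empty open set of truths and all priors.*

*(iii) The second inequality is always an equality if and only if the response is a positive multiple of that of (C-Bay). Otherwise, there is a model with $p^*\in\operatorname{co}\mathcal P$ in which $m_{q_\infty}\ne p^*$ almost surely.*

The left side of (5) is Berk's limit, and the right side is that of BFR. Outperforming Bayes' rule is thus common to the whole family. What distinguishes conservatism is that it captures the entire gain from mixing.

**Remark 1.** The cycles behind Theorem 1 are robust. Those we construct persist on an open set of truths, so it suffices to require acyclicity for a dense set of truths. They can also be arranged so that all the eliminations occur on the same data, with probability as close to one as desired. This is verified after Lemma 4.

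## 4 Discussion

### 4.1 Pooling Rules

A *pooling rule* treats each hypothesis separately and then normalizes:

$$R_\gamma(q,\ell)_\theta\propto q_\theta\,g_\gamma(L_\theta),\qquad\log g_\gamma(L)=\gamma\varphi(L)+O(\gamma^2).$$

Here the remainder is locally uniform in $L$, and $\varphi$ is continuously differentiable with $\varphi(1)=0$. The response is $F_\theta=\varphi(L_\theta)-q\cdot\varphi(L)$. For these rules, excluding cycles of length two is enough.

**Theorem 3.** *A pooling rule is consistent and does not polarize if and only if*

$$\varphi(L)=c\,[\alpha(L-1)+(1-\alpha)\log L]\qquad\text{for some }c>0,\ \alpha\in[0,1].\tag{6}$$

*These rules are acyclic. For every model and truth, their long-run accuracy $V(m_{q_\infty})$ is nondecreasing in $\alpha$.*

Consider, for example, the power mean of order $r$ of prior and posterior, $g_\gamma(L)=(1-\gamma+\gamma L^r)^{1/r}$. It has $\varphi(L)=(L^r-1)/r$. The proof shows that it polarizes for every $r\notin\{0,1\}$. The two exceptions are (G-Bay) and (C-Bay).

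### 4.2 Updating Weights

**Observation-dependent weights.** Suppose that a conservative agent uses the weight $\gamma\,a(\nu(q,\ell))$. Here $a$ takes values in $(0,1]$, is invariant to scaling, and is smooth in the sense of (A1). She might, for instance, resist observations that call for large revisions.

**Proposition 1.** *This rule polarizes unless $a$ is constant.*

**Constant weights.** For (C-Bay) with a constant weight, BFR show that occupation measures concentrate on the best mixtures as the weight tends to zero. Their result does not say whether, for a given weight, the long run is independent of the prior. It need not be.

**Theorem 4.** *Fix any $\gamma\in(0,1)$, and consider (C-Bay) with $\gamma_n=\gamma$ for all $n$. There are a truth and two models $A$ and $B$, with three hypotheses each, with the following property. For every $\rho<1$, there are priors $q_0$ and $q_0'$ on their union such that, with probability at least $\rho$ and on the same data,*

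$$q_n(A)\to1,\qquad q_n'(B)\to1,\qquad\liminf_n\frac1n\sum_{s<n}\|m_{q_s}-m_{q_s'}\|>0.$$

With a constant weight, (C-Bay) also describes the wealth shares of bettors who all use the same fractional Kelly strategy. Theorem 4 therefore shows that initial wealth can decide which beliefs survive in such a market.

### 4.3 The Role of the Assumptions

Outside the class of pooling rules, cycles of length greater than two matter.

**Example 1.** Let $R_\gamma(q,\ell)_\theta\propto q_\theta e^{\gamma F_\theta}$, where

$$F_\theta(q,\ell)=\sum_{\theta'}q_{\theta'}\frac{\ell_\theta-\ell_{\theta'}}{\ell_\theta+\ell_{\theta'}}.$$

This rule is consistent and does not polarize. Yet if $p_1=(\frac12,\frac12)$, $p_2=(1-10^{-4},10^{-4})$ and $p^*=(\frac9{10},\frac1{10})$, it selects $p_2$, although $V(p_1)>V(p_2)$.

Our results have some limits. Assumptions (A1)–(A3) exclude the usual formulation of base-rate neglect, as well as biases in favor of a named hypothesis. Theorem 1 does not classify rules that are Bayesian on pairs but depart from (G-Bay) in larger models. Condition (1) is stronger than the condition on weights in the latest version of BFR. Finally, the comparison with Bayes' rule concerns long-run logarithmic accuracy, and not the speed of learning.

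## 5 Literature

Epstein, Noor and Sandroni (2010) establish the consistency of (C-Bay). In statistics, the rule with vanishing weights is known as predictive recursion (Newton, Quintana and Zhang, 1998), and Martin and Tokdar (2009) prove its convergence to the best mixture under misspecification. With a constant weight it is the Soft-Bayes algorithm, whose regret against each hypothesis is bounded (Orseau, Lattimore and Legg, 2017). Massari (2020) proposes underreaction as a robust response to misspecification. McLatchie et al. (2025) obtain predictive gains over Bayes' rule by choosing beliefs that maximize a penalized predictive score. They note that Lai and Yao (2024) use a compromise between the two bounds in (3). These papers start from a rule or an objective. The necessity parts of Theorems 1 and 3, which derive the objective from behavior, have no counterpart in them.

Axiomatic work on updating, such as Cripps (2018), Kovach (2021) and Whitmeyer (2023), restricts revisions or preferences over a finite horizon. Our two requirements concern long-run outcomes. Competition between models is also the subject of Fudenberg and Lanzani (2023), whose agents are Bayesian.

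Dindo and Massari (2020) and Bottazzi, Giachini and Ottaviani (2023) study market selection when all traders' models are wrong. Bottazzi and Dindo (2013) show that selection becomes a local phenomenon when demands depend on prices. In Theorem 4, multiple outcomes arise even though all traders share one strategy and differ only in fixed beliefs.

Several of our tools are borrowed. The analogy between updating and replicator dynamics appears in Shalizi (2009). Lemmas 1 and 2 are the standard relative-entropy argument for stochastic mirror ascent. Lemma 3 is a stochastic version of the stability of regular evolutionarily stable states (Taylor and Jonker, 1978; Hofbauer and Sigmund, 1998). The inequality for cycles of length two is the defining property of stable games (Hofbauer and Sandholm, 2009). The construction of a potential from cycle inequalities is due to Rockafellar (1966). Example 1 is inspired by the bounded likelihood-ratio tests of Baraud and Birgé (2020).

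## 6 Proofs

### 6.1 Proof of Theorem 1

Lemmas 1 and 2 prove sufficiency. For necessity, Lemmas 3 to 5 turn acyclicity into inequalities on $\Gamma$. We then integrate these inequalities to a concave function, which Lemma 6 bounds from above.

Given a model and a truth, let

$$h(q):=\sum_xp^*(x)F(q,\ell(x)),\qquad K_\lambda(q):=\sum_\theta\lambda_\theta\log\frac{\lambda_\theta}{q_\theta}\ge0,$$

and let $\Lambda$ be the set of beliefs $\lambda$ such that $\lambda\cdot h(q)\ge0$ for all $q$. Note that $q\cdot h(q)=0$.

**Lemma 1.** *(i) We have*

$$\log q_n(\theta)=\log q_0(\theta)+\sum_{j<n}\gamma_{j+1}h_\theta(q_j)+Z_n(\theta),\tag{7}$$

*where $Z_n$ converges almost surely. For every $\delta>0$, the probability that $\sup_{n\ge M}\|Z_n-Z_M\|_\infty>\delta$, given the first $M$ observations, tends to zero as $M\to\infty$. This holds uniformly in those observations, the prior and the truth.*

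*(ii) Almost surely, for all $\lambda\in\Lambda$, the sequence $K_\lambda(q_n)$ has a finite limit and $\sum_j\gamma_{j+1}\lambda\cdot h(q_j)<\infty$. If a limit point of $(q_n)$ lies in $\Lambda$, then $q_n$ converges to it.*

**Proof.** By (2), $Z_n$ is the sum of a martingale with increments $O(\gamma_j)$ and a series with terms $O(\gamma_j^2)$. The constants depend only on the rule and the model. Part (i) follows from (1) and Doob's inequality.

From (7), for $M\le n$,

$$K_\lambda(q_n)=K_\lambda(q_M)-\sum_{M\le j<n}\gamma_{j+1}\lambda\cdot h(q_j)-\lambda\cdot(Z_n-Z_M).\tag{8}$$

Work on the event that $Z_n$ converges. For $\lambda\in\Lambda$, the sum has nonnegative terms, and it is bounded because $K_\lambda\ge0$. Hence both the sum and $K_\lambda(q_n)$ converge. If $\lambda$ is also a limit point of $(q_n)$, the limit of $K_\lambda(q_n)$ is zero, and $q_n\to\lambda$ by Pinsker's inequality. ∎

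**Lemma 2.** *If a rule ascends a score, then Theorem 2(i) holds, and the rule is consistent and acyclic.*

**Proof.** Concavity and (4) give $\Gamma(\nu'\mid\nu)\ge c[\Psi(\nu')-\Psi(\nu)]$. Therefore

$$(\lambda-q)\cdot h(q)=\lambda\cdot h(q)\ge c\,[W(\lambda)-W(q)]$$

for all beliefs $\lambda$ and $q$. It follows that $W$ is Lipschitz and that its maximizers belong to $\Lambda$. By Lemma 1, $\sum_j\gamma_{j+1}[\max W-W(q_j)]<\infty$. Some limit point of $(q_n)$ is therefore a maximizer, and $q_n$ converges to it. By (3), for every $\theta$,

$$V(m_{q_\infty})\ge W(q_\infty)\ge W(\delta_\theta)=V(p_\theta).$$

The second inequality in (5) is immediate. If $p^*\in\mathcal P$, then $V(m_{q_\infty})\ge V(p^*)$, so $m_{q_\infty}=p^*$. This proves consistency.

Let $w(A):=\max_{\Delta(A)}W$, which depends only on $A$ and the truth. Suppose that $A\succ B$. Then some maximizer of $W$ in the union is carried by $A$, so $w(A)\ge w(B)$. If equality held, some maximizer $\lambda$ would be carried by $B$. But $K_\lambda(q_n)$ is almost surely bounded, which rules out $q_n(B)\to0$. Thus $w(A)>w(B)$, and there are no cycles. ∎

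We turn to necessity.

**Lemma 3.** *Let $\Theta$ be the disjoint union of $A$ and $B$, and suppose that $\ell(x_0)$ is constant for some observation $x_0$. Let $u$ be a belief with support $A$ such that*

*(a) $h_\theta(u)=0$ for $\theta\in A$, and $h_\theta(u)<0$ for $\theta\in B$;*

*(b) $v\cdot Dh(u)v<0$ for every nonzero vector $v$ that is carried by $A$ and sums to zero.*

*Then $A\succ B$.*

**Proof.** Write a belief near $u$ as $q=(1-z)(u+v)+zq^B$, with $u+v\in\Delta(A)$ and $q^B\in\Delta(B)$. By (a), (b) and Taylor's formula, there are positive constants $c_1,c_2,C$ such that

$$u\cdot h(q)=(u-q)\cdot h(q)\ge c_1z+c_2|v|^2-Cz(|v|+z)-o(|v|^2+z^2).$$

This is positive for $q\ne u$ close to $u$. Choose $\delta>0$ such that $u\cdot h>0$ on $\{0<K_u\le2\delta\}$, and choose a prior with $K_u(q_0)\le\delta$.

Consider the event that the first $M$ observations equal $x_0$ and that $\sup_{n\ge M}\|Z_n-Z_M\|_\infty\le\delta$. By Lemma 1, it has positive probability for large $M$. On this event $q_M=q_0$, and induction in (8) gives $K_u(q_n)\le2\delta$ for all $n\ge M$. The sum in (8) then has nonnegative terms, so that it converges, and so does $K_u(q_n)$. Since $u\cdot h$ is bounded away from zero on each compact set $\{\varepsilon\le K_u\le2\delta\}$, and $\sum\gamma_j=\infty$, the limit of $K_u(q_n)$ is zero. Hence $q_n\to u$. ∎

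For problems with two hypotheses, let

$$D(t,y):=(F_1-F_2)\big((t,1-t),(e^y,1)\big).$$

Call a rule *damped* if $\partial_tD(t,y)<0$ for some $t\in(0,1)$ and some $y$. In words, some observation moves the odds less in favor of a hypothesis when that hypothesis is already more probable.

**Lemma 4.** *Let $k\ge2$, and suppose that $\sum_{i\in\mathbb Z_k}\Gamma(\nu_{i+1}\mid\nu_i)<0$. If the rule is damped, or if every $\nu_i$ is a point mass, then $\succ$ has a cycle of length $k$ for some truth.*

**Proof.** Suppose first that the rule is damped at $(t,y)$. Then $y\neq0$. By continuity, we may assume that $t$ and all the probabilities in the $\nu_i$ are multiples of $1/N$. Let $\ell^i\in(0,\infty)^N$ have empirical distribution $\nu_i$. Let $\xi\in(0,\infty)^N$ have $tN$ entries equal to $e^y$ and all others equal to $1$.

The model $A_i$ consists of the hypotheses $(i,j)$, $j=1,\dots,N$. There are three kinds of observations, where $\sigma$ ranges over the permutations of $\{1,\dots,N\}$ and $r$ over $\mathbb Z_k$.

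| Observation | Likelihood under $(i,j)$ | Total probability under $p^*$ |
|---|---|---|
| $x_0$ | $1$ | $1/2$ |
| tests $(r,\sigma)$ | $\ell^{i+r}_{\sigma(j)}$ | $\varepsilon/2$ |
| stabilizers $\sigma$ | $\xi_{\sigma(j)}$ | $(1-\varepsilon)/2$ |

The truth is uniform within each kind. The sum of the likelihoods over all observations is the same for every $(i,j)$. Dividing by this sum gives probability distributions, and by (A2) it does not affect responses.

Consider the union of $A_i$ and $A_{i+1}$, and let $u$ be uniform on $A_i$. At $u$, the average response to a stabilizer is $\Gamma(\nu_\xi\mid\nu_\xi)=0$ for every hypothesis of either model, where $\nu_\xi$ is the empirical distribution of $\xi$. The average response to a test is

$$\frac1k\sum_r\Gamma(\nu_r\mid\nu_r)=0\ \text{ on }A_i,\qquad\frac1k\sum_r\Gamma(\nu_{r+1}\mid\nu_r)<0\ \text{ on }A_{i+1}.$$

So condition (a) of Lemma 3 holds for every $\varepsilon\in(0,1)$.

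Let $v\ne0$ be carried by $A_i$ and sum to zero, and let $S_\sigma:=\{j:\xi_{\sigma(j)}=e^y\}$. By (A3), the response to the stabilizer $\sigma$ satisfies

$$v\cdot D_qF\,v=\partial_tD(t,y)\Big(\sum_{j\in S_\sigma}v_j\Big)^2$$

at $u$. The sets $S_\sigma$ range over all subsets of size $tN$, and $0<tN<N$, so these sums cannot all vanish. The stabilizers thus contribute a negative definite quadratic form, and (b) holds for small $\varepsilon$. Lemma 3 gives $A_i\succ A_{i+1}$ for every $i$.

If all the $\nu_i$ are point masses, take $N=1$ and $\xi=1$. Condition (b) is then vacuous. ∎

We can now justify Remark 1. By (b) and the implicit function theorem, every nearby truth has a nearby belief on $A_i$ at which the $h_\theta$, $\theta\in A_i$, are equal, and hence zero. The remaining conditions of Lemma 3 are open. Next, raise $p^*(x_0)$ toward one while scaling down the other probabilities. This only rescales $h$, so $\delta$ and $M$ in Lemma 3 can be chosen first. The events used in that lemma then all have probability close to one.

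**Lemma 5.** *Suppose that a rule is not damped. If it does not polarize, then $D(t,y)$ does not depend on $t$. If it is acyclic, then it is Bayesian on pairs.*

**Proof.** Let $f(y):=\Phi(e^y;\delta_1)$, so that $\Gamma(\delta_{s'}\mid\delta_s)=f(\log(s'/s))$. We have $D(0,y)=f(y)$ and $D(1,y)=-f(-y)$. Since $D$ is nondecreasing in $t$, it follows that $f(y)+f(-y)\le0$. If the rule does not polarize, Lemma 4 with two point masses gives the reverse inequality. Hence $f$ is odd and $D(t,y)=f(y)$ for all $t$.

If the rule is acyclic, Lemma 4 with three point masses gives $f(y)+f(y')\ge f(y+y')$. Changing signs gives equality. A continuous additive function is linear. ∎

**Lemma 6.** *If a rule is consistent, then $\Gamma(\nu\mid\delta_1)\le0$ whenever $\mathbb E_\nu[s]=1$.*

**Proof.** We may assume that $\nu\ne\delta_1$. Let $X$ be the support of $\nu$, and take $p^*=p_1=\nu$ and $p_2(s)=s\,\nu(s)$. Consistency gives $q_n(2)\to0$, so $h_2(q_n)\to\Gamma(\nu\mid\delta_1)$. If this limit were positive, (7) would give $\log q_n(2)\to+\infty$. ∎

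**End of the proof.** Let the rule be non-Bayesian, consistent and acyclic. It is damped by Lemma 5. By Lemma 4, every cycle in $\mathcal M$ satisfies

$$\sum_{i\in\mathbb Z_k}\Gamma(\nu_{i+1}\mid\nu_i)\ge0.\tag{9}$$

Let $\Psi_0(\nu)$ be the infimum of $\sum_{i<k}\Gamma(\nu_{i+1}\mid\nu_i)$ over all finite chains from $\nu_0=\delta_1$ to $\nu_k=\nu$. By (9), it is at least $-\Gamma(\delta_1\mid\nu)$, hence finite, and $\Psi_0(\delta_1)=0$. Extending a chain by one step gives

$$\Psi_0(\nu')-\Psi_0(\nu)\le\Gamma(\nu'\mid\nu).\tag{10}$$

Fix $\nu$ and $\nu'$. Let $\nu^t:=(1-t)\nu+t\nu'$ and $g(t):=\Gamma(\nu'\mid\nu^t)-\Gamma(\nu\mid\nu^t)$. Then $g$ is continuous, and $\Gamma(\nu^{t'}\mid\nu^t)=(t'-t)g(t)$. Applying (10) in both directions yields

$$(t'-t)\,g(t')\le\Psi_0(\nu^{t'})-\Psi_0(\nu^t)\le(t'-t)\,g(t).$$

So $t\mapsto\Psi_0(\nu^t)$ has the nonincreasing derivative $g$. Thus $\Psi_0$ is concave, and its derivative at $\nu$ toward $\nu'$ is $g(0)=\Gamma(\nu'\mid\nu)$.

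By (A2), $g$ is unchanged when $\nu$ and $\nu'$ are scaled by the same factor. Integrating $g$ along the segment from $\delta_1$ to $\nu$ therefore gives

$$\Psi_0(s\odot\nu)=\Psi_0(\nu)+\Psi_0(\delta_s).$$

In particular, $y\mapsto\Psi_0(\delta_{e^y})$ is additive. By (10), it is bounded above by the continuous function $\Phi(e^y;\delta_1)$, so it is linear. Write $\Psi_0(\delta_s)=c\log s$.

Concavity gives $\Psi_0(\nu)\ge c\,\mathbb E_\nu[\log s]$. Lemma 6 and (10) give $\Psi_0(\nu)\le0$ when $\nu$ has mean one. By scaling, $\Psi_0(\nu)\le c\log\mathbb E_\nu[s]$ for all $\nu$. Comparing the two bounds at a nondegenerate $\nu$ shows that $c\ge0$. If $c=0$, then $\Psi_0=0$ and $F=0$, so the rule is Bayesian on pairs, contrary to assumption. Hence $c>0$, and the rule ascends the score $\Psi_0/c$. ∎

### 6.2 Proof of Theorem 2

Part (i) is in Lemma 2. For the other parts, note that $\Psi$ is continuous in the probabilities on any fixed finite support, by the argument that showed $W$ to be Lipschitz. So if either inequality in (3) is strict somewhere, it is strict at the empirical distribution $\nu$ of some positive vector $(\ell_j)_{j\in\mathbb Z_N}$. By scaling, we may take $\sum_j\ell_j=1$.

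(ii) If the rule is non-Bayesian, the lower bound in (3) is strict at such a $\nu$. Let $X=\Theta=\mathbb Z_N$ and $p_i(j)=\ell_{i+j}$, and let $p^*$ and $u$ be uniform. Then, for every $i$,

$$W(u)=\Psi(\nu)>\mathbb E_\nu[\log s]=V(p_i).$$

The inequality $W(u)>\max_iV(p_i)$ persists for nearby truths, and $V(m_{q_\infty})\ge W(u)$.

(iii) If $\Psi(\nu)=\log\mathbb E_\nu[s]$ for all $\nu$, then $F_\theta=c(L_\theta-1)$. Conversely, a rule with this response ascends this score, for which $W(q)=V(m_q)$, and equality holds in the second inequality of (5).

Otherwise, choose $\nu$ as above with $\Psi(\nu)<\log(1/N)$. On $X=\mathbb Z_N\times\{+,-\}$, let $p^*$ be uniform, and take the hypotheses

$$p_i(j,\pm)=\frac{\ell_{i+j}}2\quad(i\in\mathbb Z_N),\qquad\hat p(j,\pm)=\frac{1\pm\varepsilon}{2N}.$$

The average of the $p_i$ is $p^*$. Any belief $q$ with $m_q=p^*$ gives no weight to $\hat p$. By concavity and cyclic symmetry, $W(q)$ is then at most its value at the uniform belief on the $p_i$, so

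$$W(q)\le\Psi(\nu)-\log2<-\log(2N).$$

For small $\varepsilon$, the bound $\Psi(\nu)-\log 2$ is below $V(\hat p)=-\log(2N)+\frac12\log(1-\varepsilon^2)$. Hence no maximizer of $W$ predicts $p^*$. ∎

### 6.3 Proof of Theorem 3

Consider any damped rule that does not polarize. Lemma 4 gives $\Gamma(\nu'\mid\nu)+\Gamma(\nu\mid\nu')\ge0$, that is, $(q'-q)\cdot(F(q',\ell)-F(q,\ell))\le0$. Hence

$$v\cdot D_qF(q,\ell)\,v\le0\quad\text{for all interior $q$ and all $v$ summing to zero.}\tag{11}$$

We also use the following fact. If the product of two linear forms has a constant sign, and the second form is nonzero, then the first is a multiple of the second.

Take a pooling rule that does not polarize, and let $\psi(L):=L\varphi'(L)$. The derivative of $L_\theta$ in the direction $v$ is $-L_\theta(v\cdot L)$, so

$$v\cdot D_qF\,v=-(v\cdot\psi(L))(v\cdot L).$$

If the rule is not damped, Lemma 5 shows that this vanishes in all problems with two hypotheses. Then $\psi(L_1)=\psi(L_2)$ whenever $L_1>1>L_2$, and $\psi$ is constant.

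If the rule is damped, take any finite set of positive numbers containing $1/2$ and $2$. It is the set of values $L_\theta$ at some interior belief. By (11) and the fact above, $\psi(L)=aL+b$ on this set, with $a\ge0$. The values at $1/2$ and $2$ determine $a$ and $b$, so the formula holds everywhere.

In both cases, $\varphi(L)=a(L-1)+b\log L$ with $a\ge0$. If the rule is also consistent, Lemma 6 gives $b\,\mathbb E_\nu[\log s]\le0$ for all $\nu$ of mean one, so $b\ge0$. If $a=b=0$, then (7) shows that no hypothesis is ever discarded, which contradicts consistency. This proves (6).

Conversely, the rule (6) ascends the score $\alpha\log\mathbb E_\nu[s]+(1-\alpha)\mathbb E_\nu[\log s]$. By Lemma 2, it is consistent and acyclic. Its limit belief maximizes $\alpha V(m_q)+(1-\alpha)U(q)$, where $U(q):=\sum_\theta q_\theta V(p_\theta)$. Let $q$ and $q'$ be maximizers for $\alpha<\alpha'$, and put $\Delta V:=V(m_{q'})-V(m_q)$ and $\Delta U:=U(q')-U(q)$. Then

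$$\alpha\Delta V+(1-\alpha)\Delta U\le0\le\alpha'\Delta V+(1-\alpha')\Delta U.$$

Multiplying the first inequality by $1-\alpha'$ and the second by $1-\alpha$, and subtracting, gives $(\alpha'-\alpha)\Delta V\ge0$. ∎

### 6.4 Proof of Proposition 1

The response is $F_\theta=a\,(L_\theta-1)$. The rule is damped, because $D(0,y)-D(1,y)=a(\delta_1)(e^y+e^{-y}-2)>0$ for $y\neq0$. If it does not polarize, (11) reads

$$\big(\nabla_qa\cdot v-a\;v\cdot L\big)(v\cdot L)\le0.$$

For nonconstant $\ell$, it follows that $\nabla_qa\cdot v=0$ whenever $v\cdot L=0$. Take any finite set of likelihood values containing $1/2$, $1$ and $2$. The distributions of mean one on this set form a convex set, in which those with full support are dense. So $a$ is constant there, and equals $a(\delta_1)$. By scale invariance, $a$ is constant on $\mathcal M$. ∎

### 6.5 Proof of Theorem 4

Let $\beta:=1-\gamma$ and $G(s,m):=\log(\beta m+\gamma s)$. The models are $A=\{a_1,a_2,a_3\}$ and $B=\{b_1,b_2,b_3\}$. Consider an observation with likelihood vectors $\ell^A$ on $A$ and $\ell^B$ on $B$, and with average likelihood $m$ under the current belief. It changes $z_j:=\log(q(b_j)/q(a_j))$ by

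$$G(\ell^B_j,m)-G(\ell^A_j,m).\tag{12}$$

Most observations will nearly reveal the index $j$ and leave $z$ unchanged. Rare tests will favor, on average, whichever model the agent already believes.

Let $\pi$ be a distribution on $\{1,2,3\}$, let $J_0,J_1,\dots$ be independent with law $\pi$, and let $\bar r:=\sum_{k\ge0}\gamma\beta^ke_{J_k}$, where $e_j$ is the $j$th unit vector. For positive vectors $\ell,\ell'\in\mathbb R^3$, define

$$d_j(\ell,\ell'):=\mathbb E\big[G(\ell'_j,\bar r\cdot\ell)-G(\ell_j,\bar r\cdot\ell)+G(\ell_j,\bar r\cdot\ell')-G(\ell'_j,\bar r\cdot\ell')\big].$$

**Step 1: there are a full-support $\pi$ and a pair $(\ell,\ell')$ with $\pi\cdot d(\ell,\ell')<0$.** Take

$$\pi=(\eta,\eta,1-2\eta),\qquad\ell=(\beta T,T/\beta,1),\qquad\ell'=(T,T,1).$$

Then $d_3=0$. Write $\bar r=e_3+\sum_ky_k$, with $y_k:=\gamma\beta^k(e_{J_k}-e_3)$. For any twice continuously differentiable function $f$ on the simplex, a telescoping sum gives

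$$\Big|f(\bar r)-f(e_3)-\sum_k[f(e_3+y_k)-f(e_3)]\Big|\le C_f\sum_{k<k'}|y_k||y_{k'}|.$$

The right side has expectation $O(\eta^2)$. Applying this to the integrand of $d_1+d_2$, which vanishes at $e_3$, we obtain for fixed $T$

$$d_1+d_2=-\eta\iint H(s,t)\,\mu(ds)\,\mu(dt)+O(\eta^2),$$

where $\mu:=\delta_{\beta T}+\delta_{T/\beta}-2\delta_T$ and

$$H(s,t):=\sum_{k\ge0}\big[G(s,1+\gamma\beta^k(t-1))-G(s,1)\big]=\sum_{k\ge1}\log\Big(1+\frac{\gamma\beta^k(t-1)}{\beta+\gamma s}\Big).$$

Let $\omega(x):=\sum_{k\ge1}\log(1+\beta^kx)$. By dominated convergence, $H(Ts,Tt)\to\omega(t/s)$ as $T\to\infty$. Using $\omega(x/\beta)=\omega(x)+\log(1+x)$, the double integral converges to

$$6\omega(1)-4\omega(\beta)-4\omega(\beta^{-1})+\omega(\beta^2)+\omega(\beta^{-2})=\log\frac{(1+\beta)^4}{8\beta(1+\beta^2)}.$$

This is positive, because $(1+\beta)^4-8\beta(1+\beta^2)=\gamma^4$. Choose $T$ large, and then $\eta$ small.

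**Step 2: a lottery over two pairs makes all three coordinates negative.** Let $d$ be the vector from Step 1, with $\pi\cdot d=-2\kappa<0$. Put $y:=-d-\kappa\mathbf 1$, so that $\pi\cdot y=\kappa$. Since $\partial_s\partial_mG(1,1)=-\beta\gamma$ and $\mathbb E[\bar r]=\pi$,

$$d(\mathbf 1,\mathbf 1+\tau y)=\beta\gamma\kappa\tau^2\,y+o(\tau^2).$$

Hence $d+(\beta\gamma\kappa\tau^2)^{-1}d(\mathbf 1,\mathbf 1+\tau y)\to-\kappa\mathbf 1$ as $\tau\to0$. Fixing a small $\tau$ and normalizing, we obtain a lottery over the two pairs under which each $d_j$ has expectation at most $-2\kappa_0$, for some $\kappa_0>0$.

**Step 3: the environment.** There are three *index observations*. Observation $j$ has likelihood $1$ under $a_j$ and $b_j$, and $\varepsilon^2$ under the other hypotheses. There are also four *tests*: for each of the two pairs $(\ell,\ell')$, one has $(\ell^A,\ell^B)=(\ell,\ell')$ and the other has $(\ell^A,\ell^B)=(\ell',\ell)$.

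Scaling the likelihood vector of an observation does not affect updating. Scale the tests by a common factor so that their total likelihood $c_j$, which is the same under $a_j$ and $b_j$, is below $1/2$. Then scale index observation $j$ by $t_j$, where $t_j+\varepsilon^2\sum_{i\ne j}t_i=1-c_j$. For small $\varepsilon$ this system has a positive solution, so the six hypotheses are distributions with full support. We continue to compute with the unscaled likelihoods.

The truth is as follows. At each date $n$, draw $J_n$ from $\pi$ and, independently, an indicator $I_n$ with mean $\zeta$. If $I_n=0$, the agent sees index observation $J_n$. If $I_n=1$, she sees a test, with the pair drawn from the lottery of Step 2 and the orientation chosen by a fair coin. Extend these independent draws to all integer dates.

**Step 4: beliefs about the index.** Let $r_n(j):=q_n(a_j)+q_n(b_j)$, and take $r_0$ uniform. We compare $r_n$ with the stationary process $\bar r_n:=\sum_{k\ge0}\gamma\beta^ke_{J_{n-k}}$. We have

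$$r_n-\bar r_n=\beta(r_{n-1}-\bar r_{n-1})+\gamma(\hat r_n-e_{J_n}),$$

where $\hat r_n$ is the Bayesian posterior of the index.

Call date $n$ *bad* if $I_n=0$ and $r_{n-1}(J_n)<\varepsilon$. At such a date, $r(J_n)$ is multiplied by at least $\gamma/(2\varepsilon)$. At every date, each $r(j)$ is multiplied by at least $\beta$. The product $\prod_jr_n(j)$ never exceeds its initial value $1/27$. So, for $\varepsilon<\gamma/2$, at most $n\varepsilon'$ of the first $n$ dates are bad, where

$$\varepsilon':=\frac{3\log(1/\beta)}{\log(\gamma/(2\varepsilon))}.$$

We always have $\|\hat r_n-e_{J_n}\|_1\le2$. At a date that is neither bad nor a test, the bound improves to $2\varepsilon$. Summing the recursion gives

$$\sum_{s=1}^nI_s\|r_{s-1}-\bar r_{s-1}\|_1\le E_n:=\frac2\gamma+2n(\varepsilon+\varepsilon')+2\sum_{s=1}^nI_s\sum_{k\ge0}\gamma\beta^kI_{s-1-k}.$$

By the ergodic theorem, $E_n/n\to2(\varepsilon+\varepsilon'+\zeta^2)$ almost surely.

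**Step 5: polarization.** At a test date $s$, let $g_j(s)$ be the expression (12) evaluated at $m=\bar r_{s-1}\cdot\ell^A$. By Step 2, $\mathbb E[I_sg_j(s)]\le-\zeta\kappa_0$. If $q_{s-1}(B)\le\delta$, the actual change in $z_j$ is at most

$$g_j(s)+C\big(\delta+\|r_{s-1}-\bar r_{s-1}\|_1\big),$$

where $C$ depends only on $\gamma$ and the two pairs. At other dates, $z_j$ does not change. Therefore, if $q_s(B)\le\delta$ for all $s<n$,

$$z_j(n)-z_j(0)\le Y_j(n):=\sum_{s=1}^nI_s\big(g_j(s)+C\delta\big)+CE_n.$$

The process $Y_j$ does not depend on $z(0)$. By the ergodic theorem, almost surely

$$\lim_n\frac{Y_j(n)}n\le-\zeta\kappa_0+C\zeta\delta+2C(\varepsilon+\varepsilon'+\zeta^2).$$

Choose $\delta$ and $\zeta$ small, and then $\varepsilon$ small, so that the right side is negative. Then $Y^*:=\sup_{j,\,n\ge0}Y_j(n)$ is almost surely finite.

Take the prior with $r_0$ uniform and $z_j(0)=-M$ for all $j$. On the event $\{Y^*\le M+\log\delta\}$, induction gives $z_j(n)\le\log\delta$, and hence $q_n(B)\le\delta$, for all $n$. On this event each $z_j(n)$ tends to $-\infty$ at a linear rate, so $q_n(A)\to1$. Its probability tends to one as $M\to\infty$.

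The environment is symmetric in $A$ and $B$. So the prior with $z_j'(0)=M$ leads to $z'_j(n)\to+\infty$ at a linear rate, also with probability tending to one. For large $M$, the intersection of the two events has probability at least $\rho$.

Finally, (12) is Lipschitz in the prediction. The linear growth of $z_1'(n)-z_1(n)$ therefore forces the average distance between the two predictions to stay away from zero. ∎

### 6.6 Details for Example 1

Here $h(q)=Qq$, where $Q$ is the antisymmetric matrix

$$Q_{\theta\theta'}=\sum_xp^*(x)\frac{p_\theta(x)-p_{\theta'}(x)}{p_\theta(x)+p_{\theta'}(x)}.$$

By the minimax theorem, $\Lambda$ contains some belief $\lambda$. By Lemma 1, the hypotheses in its support are almost surely never discarded, whatever the prior. So the rule does not polarize.

If $p_\theta=p^*$, then

$$Q_{\theta\theta'}=\frac12\sum_x\frac{(p^*(x)-p_{\theta'}(x))^2}{p^*(x)+p_{\theta'}(x)},$$

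which is positive unless $p_{\theta'}=p^*$. Thus every belief carried by true hypotheses lies in $\Lambda$. Since $\sum_j\gamma_{j+1}h_\theta(q_j)<\infty$, one such belief is a limit point of $(q_n)$, and Lemma 1 gives consistency.

In the numerical example, $h_1-h_2=Q_{12}\approx-0.2$, so (7) gives $q_n(2)\to1$. However, $V(p_1)\approx-0.69$ and $V(p_2)\approx-0.92$. ∎
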